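# A sharp root-exponential barrier for hybrid projection methods on a class of affine contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a hybrid projection method can converge when its parameters are tuned to one given problem. For every affine contraction of a Hilbert space, the number of correct digits after $n$ steps is at most a constant times the square root of the number available from affine combinations of Picard iterates at the same cost. In particular, suppose that the linear part is self-adjoint and that the spectral measure of the initial error has a nonzero absolutely continuous part. Then the relative error is at least $e^{-c\sqrt n}$, for all relaxation parameters and all rules for storing half-spaces. Conversely, for every contraction of the space, affine or not, there are problem-dependent relaxation parameters with which the shrinking projection method has error $O(e^{-c'\sqrt n})$. For a self-adjoint linear part, the barrier occurs at some starting point exactly when the spectrum has positive logarithmic capacity. As an application, we give a problem in $L^2[0,1]$ on which the geometric decay of steps used in a convergence proof of Kangtunyakarn fails for every ratio and every choice of weights.

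**Keywords:** hybrid method, shrinking projection method, lower bound, logarithmic capacity, generalized equilibrium problem, $S$-mapping

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. For $q\in(0,1)$, we call $T:H\to H$ a *$q$-contraction* if $\|Tx-Ty\|\le q\|x-y\|$ for all $x,y$. Its fixed point is denoted by $p$. If $T$ is affine, we write $Tx=p+L(x-p)$ and call $L$ its *linear part*.

Hybrid methods go back to Haugazeau [1]; see also Bauschke and Combettes [2] and the CQ method of Nakajo and Takahashi [3]. In 2008, Takahashi, Takeuchi and Kubota [4] studied the version that keeps every half-space, known as the *shrinking projection method*.

**Theorem 1.1.** *(See [4].) Let $T:C\to C$ be nonexpansive with nonempty fixed point set $F(T)$. Let $x_1\in C_1=C$ and*

$$
\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
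C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}\tag{1.1}
$$

*If $\alpha_n\ge0$ and $\sup_n\alpha_n<1$, then $x_n\to P_{F(T)}x_1$.*

In 2009, Ceng, Ansari and Yao [5] considered a generalized equilibrium problem given by a multivalued mapping $D$, a convex function $\varphi$, and a function $\Phi$ with $\Phi(w,u,v)=-\Phi(w,v,u)$. For $r>0$, $x\in C$ and a chosen $w\in D(x)$, their auxiliary step returns the point $u=J_rx\in C$ satisfying

$$
\Phi(w,u,v)+\varphi(v)-\varphi(u)+\tfrac1r\langle u-x,v-u\rangle\ge0,\qquad\forall v\in C.\tag{1.2}
$$

A point $x$ solves the problem if $J_rx=x$ for some choice of $w$. They assume that, for some $\lambda_0>0$,

$$
\Phi(w,J_rx,J_{r'}x')+\Phi(w',J_{r'}x',J_rx)\le-\lambda_0\|J_rx-J_{r'}x'\|^2.\tag{1.3}
$$

Here $r,r'$ range over the step sizes in use, $x,x'\in C$ are arbitrary, and the two auxiliary steps are computed with arbitrary $w\in D(x)$ and $w'\in D(x')$.

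In 2012, Kangtunyakarn [6] combined two such problems, two inverse strongly monotone mappings $A,B$, and the $S$-mappings $S_n$ of a finite family of $\kappa$-strict pseudo-contractions. His scheme starts from $x_1\in C_1=C$, with $C$ bounded:

$$
\begin{cases}
z_n=\delta_nP_C(I-\lambda A)J^1_{r_n}x_n+(1-\delta_n)P_C(I-\eta B)J^2_{s_n}x_n,\\
y_n=\alpha_nz_n+(1-\alpha_n)S_nz_n,\\
C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}\tag{1.4}
$$

His convergence theorem imposes (1.3) on both problems and allows any $\alpha_n\in[\kappa,1)$. To show that the iterates and the selections are Cauchy sequences, its proof asserts in [6, (3.34)] that, for an arbitrary $a\in(0,1)$,

$$
\|x_{n+1}-x_n\|<a^n\quad\text{for all large }n.\tag{1.5}
$$

The reason given there, that the steps tend to zero, does not imply (1.5). Still, (1.3) makes the auxiliary steps contractions, and the scheme has many free parameters. One may therefore hope for (1.5) with *some* $a<1$, at least on well-conditioned linear problems and with well-chosen parameters.

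The closest quantitative results that we know do not settle this. Pang [7] gave examples of slow convergence for Haugazeau's algorithm, which keeps two half-spaces. In [8] he proved finite convergence, under conical and alignment assumptions, for a method that keeps all supporting half-spaces of the given sets. The classical polynomial lower bounds for linear equations, as in Nemirovsky [9], cannot exclude a geometric rate for a contraction, because Picard iteration has one.

We treat the following class of methods.

**Algorithm 1.2.** *Let $T:H\to H$ be a contraction, $x_1\in H$ and $\ell\in\mathbb N$. At step $n$, choose any*

$$
y_n\in\operatorname{conv}\{x_n,Tx_n,\dots,T^\ell x_n\}
$$

*and put $\Omega_n=\{z\in H:\|y_n-z\|\le\|x_n-z\|\}$. Choose any closed convex set $E_n\supset\Omega_1\cap\dots\cap\Omega_n$ and put $x_{n+1}=P_{E_n}x_1$. We call $\{x_n\}$ a hybrid sequence of order $\ell$.*

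The choices may use complete knowledge of $T$ and $p$. The class contains (1.1) and the CQ method with $C=H$, their Ishikawa and $S$-mapping variants for affine $T$, and every rule for deleting or aggregating half-spaces.

We prove a lower bound for every hybrid sequence of every affine contraction (Theorem 3.1). When affine combinations of Picard iterates converge no faster than geometrically, the bound has the form $e^{-c\sqrt n}$. We then show that (1.1), with suitable $\alpha_n$, attains a rate of this form for every contraction of $H$ (Theorem 3.2). For self-adjoint $L$, the logarithmic capacity of the spectrum decides whether the barrier occurs (Theorem 3.3). Section 4 applies these results to (1.4) and (1.5).

## 2 Preliminaries

We begin with two standard facts. The first reduces to its finite-dimensional form by restriction to the span of the vectors involved.

**Lemma 2.1.** *(Farkas' lemma, see [10].) Suppose that the system $\langle z,v_k\rangle\le c_k$, $1\le k\le n$, is solvable in $H$ and implies $\langle z,v\rangle\le c$. Then there are $\mu_k\ge0$ with $v=\sum_k\mu_kv_k$ and $\sum_k\mu_kc_k\le c$.*

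**Lemma 2.2.** *(Moreau's decomposition, see [11].) Let $\mathcal N$ be the convex cone generated by $v_1,\dots,v_k$, let $a\in H$, and put $f=a-P_{\mathcal N}a$. Then $f$ is the projection of $a$ onto $\{z:\langle z,v_i\rangle\le0,\ 1\le i\le k\}$, and $\langle a,f\rangle=\|f\|^2$.*

**Definition 2.1.** *(See [12].) The $S$-mapping of $T_1,\dots,T_N$ is $S=U_N$, where $U_0=I$ and $U_j=a_jT_jU_{j-1}+b_jU_{j-1}+c_jI$. The weights $a_j,b_j,c_j$ are nonnegative and have sum $1$.*

**Definition 2.2.** *Let $T$ be an affine $q$-contraction and let $b=x_1-p\ne0$. Put*

$$
\rho_n=\frac{\operatorname{dist}\big(p,\operatorname{aff}\{x_1,Tx_1,\dots,T^nx_1\}\big)}{\|b\|}
=\min_{\deg Q\le n,\ Q(1)=1}\frac{\|Q(L)b\|}{\|b\|},
$$

*where $Q$ ranges over real polynomials. We call $x_1$ thick if there is $\beta>0$ with $\rho_n\ge\beta^n$ for all $n\ge1$.*

The sequence $\{\rho_n\}$ is nonincreasing, and $\rho_n\le q^n$.

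**Lemma 2.3.** *In the setting of Definition 2.2, let $\zeta\ge1$ and let $Q$ be a real polynomial of degree at most $n$. Then*

$$
\|Q(L)b\|\ge\Big(\frac{1-q}{2(\zeta+1)}\Big)^n|Q(\zeta)|\,\rho_n\|b\|.
$$

*Proof.* Assume $Q\neq0$, put $\varepsilon=(1-q)/2$, and complexify $H$. Write $Q(s)=Q_0(s)\prod_i(s-\omega_i)$, where the $\omega_i$ are the zeros of modulus greater than $1-\varepsilon$. Then $Q_0$ is real. Since $t\mapsto(t-q)/(\zeta+t)$ is increasing, every vector $y$ satisfies

$$
\|(L-\omega_i)y\|\ge(|\omega_i|-q)\|y\|\ge\frac{\varepsilon}{\zeta+1}|\zeta-\omega_i|\,\|y\|.
$$

Each zero $\omega$ of $Q_0$ satisfies $|1-\omega|\ge\varepsilon\ge\frac{\varepsilon}{\zeta+1}|\zeta-\omega|$. Finally, $\|Q_0(L)b\|\ge|Q_0(1)|\rho_n\|b\|$. Multiplying these estimates proves the lemma. $\square$

By the Fekete–Szegő theorem [13, Section 5.5], the *logarithmic capacity* of a nonempty compact set $\Sigma\subset\mathbb R$ is

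$$
\operatorname{cap}\Sigma=\inf\Big\{\max_\Sigma|R|^{1/\deg R}:R\text{ is a nonconstant monic polynomial}\Big\}.\tag{2.1}
$$

The next lemma uses standard arguments of potential theory.

**Lemma 2.4.** *Let $T$ be an affine contraction with self-adjoint linear part $L$.*

*(a) If the spectral measure of $x_1-p$ has a nonzero absolutely continuous part, then $x_1$ is thick.*

*(b) If $\operatorname{cap}\sigma(L)>0$, then the thick points are dense in $H$.*

*Proof.* Let $\deg Q\le n$ and $Q(1)=1$.

(a) The spectral measure of $b=x_1-p$ dominates $c\,1_E\,ds$ for some $c>0$ and some $E\subset[-1,1]$ with $|E|>0$. For every complex $\omega\ne1$,

$$
\frac1{|E|}\int_E\log\frac{|s-\omega|}{|1-\omega|}\,ds\ge-\Gamma,\qquad\Gamma=\log3+\frac2{|E|}.
$$

Indeed, for $|\omega|\ge2$ the quotient is at least $1/3$. For $|\omega|<2$, use $|1-\omega|\le3$ and $\int_E\log|s-\omega|\,ds\ge-2$. Summing over the zeros of $Q$ and applying Jensen's inequality gives $\|Q(L)b\|^2\ge c|E|e^{-2\Gamma n}$.

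(b) Put $c=\operatorname{cap}\sigma(L)$. Choose $s_0,\dots,s_n\in\sigma(L)$ maximizing $\prod_{i<j}|s_i-s_j|$. By maximality and (2.1), $\prod_{j\ne i}|s_i-s_j|\ge c^n$ for each $i$. Choose disjoint open intervals $I_{n,i}\subset(-1,1)$ around these points, so small that the products remain at least $c^n/2$ when each point moves in its interval. Lagrange interpolation gives

$$
1=Q(1)\le2(2/c)^n\sum_{i=0}^n\inf_{I_{n,i}}|Q|.
$$

The spectral projections $P_{n,i}$ of these intervals are nonzero and mutually orthogonal, and for every $b\in H$,

$$
\|Q(L)b\|\ge\frac{(c/2)^n}{2n+2}\min_i\|P_{n,i}b\|.\tag{2.2}
$$

Start from any vector and let $\varepsilon>0$. Successively for $n=1,2,4,\dots$, add a vector of norm $\varepsilon16^{-n}$ from the range of each $P_{n,i}$. Choose its sign so that the resulting component in that range has norm at least $\varepsilon16^{-n}$.

The correction at level $n$ has norm at most $\varepsilon8^{-n}$, so all later corrections together have norm at most $\varepsilon16^{-n}/2$. The limit $b$ is within $\varepsilon$ of the initial vector and satisfies $\|P_{n,i}b\|\ge\varepsilon16^{-n}/2$ whenever $n$ is a power of two. By (2.2) and the monotonicity of $\rho_n$, the point $p+b$ is thick. $\square$

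## 3 Main results

We first prove the lower bound. A small iterate must be supported by half-spaces generated at small iterates, and these need large multipliers. The multipliers are nonnegative, so they cannot cancel when the error polynomial is evaluated to the right of $1$.

**Theorem 3.1.** *Let $T:H\to H$ be an affine $q$-contraction, let $x_1\ne p$, and put $K=4/(1-q)$. Every hybrid sequence of order $\ell$ satisfies*

$$
\|x_{n+1}-p\|\ge K^{-\sqrt{8\ell n+2\log_K(1/\rho_{\ell n})}}\,\|x_1-p\|\tag{3.1}
$$

*for every $n\ge1$ with $\rho_{\ell n}>0$. In particular, with a constant $c_q$ depending only on $q$,*

$$
\log\frac{\|x_1-p\|}{\|x_{n+1}-p\|}\le c_q\sqrt{\log\frac1{\rho_{\ell n}}}.\tag{3.2}
$$

*Proof.* Translate and rescale so that $p=0$ and $b=x_1$ has norm $1$. Put $e_k=\|x_k\|$. We can write

$$
y_k=\alpha_kx_k+(1-\alpha_k)\psi_k(L)x_k,
$$

where $\alpha_k\in[0,1]$ and $\psi_k(s)$ is a convex combination of $s,\dots,s^\ell$. Put

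$$
v_k=x_k-\psi_k(L)x_k,\qquad c_k=\tfrac12\big(e_k^2-\|\psi_k(L)x_k\|^2\big).
$$

Since $\|\psi_k(L)\|\le q$, factoring the difference of squares gives

$$
c_k\ge\frac2Ke_k\|v_k\|,\qquad\|v_k\|\le2e_k.\tag{3.3}
$$

By convexity of the norm, $\Omega_k$ contains the set

$$
\{z:\|\psi_k(L)x_k-z\|\le\|x_k-z\|\}=\{z:\langle z,v_k\rangle\le c_k\},
$$

which contains $0$. Thus $0\in E_i$ and $e_{i+1}\le1$ for all $i$. The inequality $\langle z-x_{i+1},b-x_{i+1}\rangle\le0$ holds on $E_i$. By Lemma 2.1, there are $\mu_{i,k}\ge0$ such that

$$
b-x_{i+1}=\sum_{k\le i}\mu_{i,k}v_k,\qquad
\sum_{k\le i}\mu_{i,k}c_k\le\langle x_{i+1},b-x_{i+1}\rangle.\tag{3.4}
$$

Define polynomials by

$$
Q_1=1,\qquad Q_{i+1}=1+\sum_{k\le i}\mu_{i,k}(\psi_k-1)Q_k.\tag{3.5}
$$

Then $x_i=Q_i(L)b$, $Q_i(1)=1$ and $\deg Q_i\le\ell(i-1)$. In particular, $e_i\ge\rho_{\ell n}>0$ for $i\le n+1$.

Next we estimate the multipliers. Suppose that $i\le n$ and $e_{i+1}<1/K$. Put

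$$
\Lambda=\sum_{k\le i}\mu_{i,k}\|v_k\|\ge1-e_{i+1}\ge\tfrac12,\qquad
I_i=\{k\le i:e_k\le Ke_{i+1}\}.
$$

By (3.3) and (3.4),

$$
\sum_{k\le i}\mu_{i,k}\|v_k\|e_k\le\frac K2e_{i+1}\Lambda.
$$

Hence the indices outside $I_i$ contribute at most $\Lambda/2$ to $\Lambda$. Since $\|v_k\|\le2Ke_{i+1}$ for $k\in I_i$, we obtain

$$
\sum_{k\in I_i}\mu_{i,k}\ge\frac1{8Ke_{i+1}}.\tag{3.6}
$$

Now put $\zeta=8K+1$ and $F_i=Q_i(\zeta)$. We have $\psi_k(\zeta)-1\ge8K$, so (3.5) gives $F_i\ge1$ for all $i$. Together with (3.6), it also gives

$$
F_{i+1}\ge\frac1{e_{i+1}}\min_{k\in I_i}F_k\qquad\text{if }e_{i+1}<1/K.\tag{3.7}
$$

Let $u_i=\log_K(1/e_i)\ge0$ and $\phi(u)=\frac12\max\{u-1,0\}^2$. We claim that

$$
\log_KF_i\ge\phi(u_i),\qquad1\le i\le n+1.\tag{3.8}
$$

This is clear whenever $u_i\le1$, which includes $i=1$. If $u=u_{i+1}>1$, then $u_k\ge u-1$ for $k\in I_i$. Induction and (3.7) yield

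$$
\log_KF_{i+1}\ge u+\phi(u-1)\ge\phi(u),
$$

because $0\le\phi'\le u$ on $[u-1,u]$. This proves (3.8).

Finally, $2(\zeta+1)/(1-q)=K(4K+1)\le K^4$. Lemma 2.3 therefore gives $F_{n+1}\le K^{4\ell n}e_{n+1}/\rho_{\ell n}$. Hence

$$
\tfrac12u_{n+1}^2\le u_{n+1}+\phi(u_{n+1})\le4\ell n+\log_K(1/\rho_{\ell n}),
$$

which is (3.1). Since $\rho_{\ell n}\le q^{\ell n}$, (3.2) follows. $\square$

For the converse we use Browder's approximating curve [14]. The iteration is divided into stages. Within a stage, all bounding hyperplanes pass through one point of that curve.

**Theorem 3.2.** *Let $0<q\le q_0<1$ and $\kappa\in[0,1)$. For every $q$-contraction $T:H\to H$, not necessarily affine, and every $x_1\in H$, there are $\alpha_n\in[\kappa,1)$ such that the sequence (1.1) with $C=H$ satisfies*

$$
\|x_{n+1}-p\|\le c_1\exp\Big(-c_2\min\big\{n,\sqrt{n\log(1/q)}\big\}\Big)\|x_1-p\|,\qquad n\ge1.\tag{3.9}
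$$

*The constants $c_1,c_2>0$ depend only on $q_0$ and $\kappa$.*

*Proof.* The case $x_1=p$ is trivial, so assume that $p=0$ and that $b=x_1$ has norm $1$. Put $M=I-T$ and $m=1-q_0$. Then $M0=0$, $M$ is $2$-Lipschitz, and

$$
\langle Mx-My,x-y\rangle\ge m\|x-y\|^2.
$$

Let $\tau\in(0,1/2]$ be a small number, to be fixed below. Until it is fixed, $c>0$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $q_0$.

*Step 1: the target points.* For $j\ge0$, put $\theta_j=(1-\tau)^j$ and $\mu_j=(1-\theta_j)/\theta_j$. Let $\xi_j$ be the unique solution of

$$
\xi_j=\theta_jb+(1-\theta_j)T\xi_j,\qquad\text{that is,}\qquad b-\xi_j=\mu_jM\xi_j.\tag{3.10}
$$

Then $\xi_0=b$. Since $\|\xi_j-\theta_jb\|\le q_0\|\xi_j\|$, we have

$$
\|\xi_j\|\asymp\|M\xi_j\|\asymp\theta_j.\tag{3.11}
$$

For $i<j$, (3.10) gives

$$
\xi_i-\xi_j-(1-\theta_j)(T\xi_i-T\xi_j)=(1-\theta_j/\theta_i)M\xi_i.
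$$

Taking norms, and then inner products with $\xi_i-\xi_j$, we obtain

$$
\|\xi_i-\xi_j\|\asymp\theta_i-\theta_j,\qquad
\langle\xi_i-\xi_j,M\xi_i\rangle\ge c\,\theta_i(\theta_i-\theta_j).\tag{3.12}
$$

*Step 2: one stage.* Stage $j\ge1$ starts at a point $w_j$ with

$$
\|w_j-\xi_{j-1}\|\le\tau^2\theta_{j-1}^2,\tag{3.13}
$$

where $w_1=b$. Put $a=b-\xi_j=\mu_jM\xi_j$ and $f_0=w_j-\xi_j$. For $k\ge1$, define

$$
\mathcal N_k=\operatorname{cone}\{M(\xi_j+f_i):0\le i<k\},\qquad f_k=a-P_{\mathcal N_k}a.
$$

By Lemma 2.2, $\xi_j+f_k$ is the projection of $b$ onto the intersection of the half-spaces

$$
\{z:\langle z-\xi_j,M(\xi_j+f_i)\rangle\le0\},\qquad0\le i<k.\tag{3.14}
$$

By (3.12) and (3.13), $\|f_0\|=O(\tau\theta_j)$. Comparing $a$ with two points of $\mathcal N_1$ gives

$$
\begin{aligned}
\|f_1\|&\le\|a-\mu_{j-1}Mw_j\|\le\|\xi_{j-1}-\xi_j\|+2\mu_{j-1}\tau^2\theta_{j-1}^2=O(\tau\theta_j),\\
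\|f_1\|&\le\|a-\mu_jMw_j\|\le2\mu_j\|f_0\|=O(\mu_j\tau\theta_j).
\end{aligned}\tag{3.15}
$$

For $k\ge1$, the cone $\mathcal N_{k+1}$ contains

$$
(1-\theta_j)\big(a-f_k+M(\xi_j+f_k)\big)=a-(1-\theta_j)\big(T(\xi_j+f_k)-T\xi_j\big).
$$

Therefore

$$
\|f_{k+1}\|\le q\|f_k\|,\qquad k\ge1.\tag{3.16}
$$

Combining (3.15), (3.16) and Lemma 2.2, we get

$$
\|f_k\|=O(\tau\theta_j)\quad(k\ge0),\qquad
\langle f_k,M\xi_j\rangle=\frac{\|f_k\|^2}{\mu_j}=O(\tau^2\theta_j^2)\quad(k\ge1).\tag{3.17}
$$

Let $k_j$ be the first $k\ge1$ with $\|f_k\|\le\tau^2\theta_j^2$. The stage produces the points $\xi_j+f_1,\dots,\xi_j+f_{k_j}$. The last of them is $w_{j+1}$, so (3.13) holds for the next stage.

*Step 3: the half-spaces come from admissible parameters.* Let $x=\xi_j+f_k$ with $0\le k<k_j$. For small $\tau$, (3.11) and (3.17) give $\|Mx\|\asymp\theta_j$. Put

$$
t=\frac{2\langle f_k,Mx\rangle}{\|Mx\|^2}=O(\tau).
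$$

We check that $t>0$. If $k\ge1$, then $f_k\ne0$, and (3.17) gives $\langle f_k,Mx\rangle\ge m\|f_k\|^2>0$. If $k=0$, then (3.12) and (3.13) give

$$
\langle f_0,Mw_j\rangle\ge\big(c\tau-O(\tau^2)\big)\theta_{j-1}^2>0.
$$

Thus $\alpha=1-t\in[\kappa,1)$ if $\tau$ is small enough. For $y=\alpha x+(1-\alpha)Tx=x-tMx$, the inequality $\|y-z\|\le\|x-z\|$ is equivalent to $\langle z-\xi_j,Mx\rangle\le0$. This is the half-space used in (3.14).

*Step 4: earlier stages do not interfere.* Let $u$ be a point at which a half-space was generated in stage $i<j$, so that $\|u-\xi_i\|=O(\tau\theta_i)$. Let $z=\xi_j+f_k$, $k\ge1$, be produced in stage $j$. Put $\Delta=\theta_i-\theta_j\ge\tau\theta_i$. Then $\|u-\xi_j\|=O(\Delta)$, and (3.12) and (3.17) yield

$$
\begin{aligned}
\langle z-\xi_i,Mu\rangle
&=-\langle\xi_i-\xi_j,M\xi_i\rangle-\langle\xi_i-\xi_j,Mu-M\xi_i\rangle
+\langle f_k,M\xi_j\rangle+\langle f_k,Mu-M\xi_j\rangle\\
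&\le-c\,\theta_i\Delta+O(\tau\theta_i\Delta)+O(\tau^2\theta_j^2)+O(\tau\theta_j\Delta)\\
&\le-\big(c-O(\tau)\big)\theta_i\Delta.
\end{aligned}
$$

Fix $\tau=\tau(q_0,\kappa)$ so that this is negative and Step 3 applies. Then $z$ is the projection of $b$ onto the intersection (3.14), and it lies in every half-space from earlier stages. It is therefore the projection of $b$ onto the intersection of all half-spaces generated so far. By induction, the points produced are exactly the iterates of (1.1).

*Step 5: counting steps.* By (3.15) and (3.16), $k_j\le2+c_3j/\log(1/q)$, where $c_3=c_3(q_0,\kappa)$. If $x_{n+1}$ is produced in stage $j$, then

$$
\|x_{n+1}\|\asymp(1-\tau)^j,\qquad n\le k_1+\dots+k_j\le2j+\frac{c_3j^2}{\log(1/q)}.\tag{3.18}
$$

This implies (3.9). $\square$

**Theorem 3.3.** *Let $T:H\to H$ be an affine contraction with linear part $L$.*

*(a) Let $x_1$ be thick and $\ell\in\mathbb N$. There is $c>0$ such that every hybrid sequence of order $\ell$ starting at $x_1$ satisfies*

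$$
\|x_n-p\|\ge e^{-c\sqrt n}\|x_1-p\|,\qquad n\ge1.\tag{3.19}
$$

*Some sequence (1.1) with $C=H$ starting at $x_1$ has error $O(e^{-c'\sqrt n})$ with $c'>0$.*

*(b) If $L$ is self-adjoint and $\operatorname{cap}\sigma(L)>0$, then the conclusions of (a) hold for a dense set of starting points.*

*(c) If $L$ is self-adjoint and $\operatorname{cap}\sigma(L)=0$, then for every $x_1\ne p$ there are $\alpha_n\in[0,1)$ for which (1.1) with $C=H$ satisfies $n^{-1/2}\log\|x_n-p\|\to-\infty$.*

*Proof.* Part (a) follows from Theorems 3.1 and 3.2, and (b) then follows from Lemma 2.4.

For (c), we use the construction and notation of Theorem 3.2, with $q_0=q$ and $\kappa=0$. Now $M=I-L$ is self-adjoint, and $\sigma(M)\subset[m,2]$ has capacity zero. By (3.18), it suffices to improve $k_j=O(j)$ to $k_j=o(j)$.

First we show that a late stage coincides with Stiefel's conjugate residual method [15] in a hyperplane. Let $j$ be large, and put $\mu=\mu_j$ and $\nu=Mw_j$. Note that $k_j=o(\mu)$. We may assume $k_j>1$. We have $f_1=a-\gamma\nu$ with $\gamma\ge0$. Since $\|a\|\to1$ and $\|f_1\|\to0$ as $j\to\infty$, it follows that $\gamma\asymp\mu$. In particular $\gamma>0$, so $f_1=\Pi a$, where $\Pi$ is the orthogonal projection onto $V=\nu^\perp$. Put

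$$
\widetilde M=\Pi M|_V,\qquad G=\widetilde M+\mu^{-1}I,\qquad
\mathcal K_l=\operatorname{span}\{f_1,\dots,G^{l-1}f_1\}.
$$

Then $G$ is self-adjoint with spectrum in $[m,3]$. Let $g_l$ be the element of least norm in $f_1+G\mathcal K_{l-1}$, where $\mathcal K_0=\{0\}$. Since $g_l\in\mathcal K_l$ and $g_l\perp G\mathcal K_{l-1}$,

$$
\langle g_l,Gg_i\rangle=0,\qquad\langle g_l,g_i\rangle=\|g_l\|^2\qquad(i<l).\tag{3.20}
$$

Also $\|g_{l+1}\|\le\|(I-G/3)g_l\|\le(1-m/3)\|g_l\|$.

We claim that $f_l=g_l$ for $l\le k_j$. This is clear for $l=1$. Suppose that it holds for $l\le k$, where $k<k_j$. The vectors $g_1,\dots,g_k$ are nonzero and $G$-orthogonal, so their initial segments are bases of $\mathcal K_1,\dots,\mathcal K_k$. By (3.20), for $l\le k+1$,

$$
g_1-g_l=\sum_{i<l}c_{l,i}Gg_i,\qquad
c_{l,i}=\frac{\|g_i\|^2-\|g_l\|^2}{\langle Gg_i,g_i\rangle}\asymp1.
$$

Since $\Pi M\xi_j=g_1/\mu$, the vectors $h_l=\Pi M(\xi_j+g_l)$, $l\le k$, satisfy

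$$
h_l=Gg_l+\mu^{-1}(g_1-g_l)=Gg_l+\mu^{-1}\sum_{i<l}c_{l,i}Gg_i.
$$

The matrix of this system differs from the identity by a matrix with row and column sums $O(k/\mu)=o(1)$. Inverting it by a Neumann series gives

$$
g_1-g_{k+1}=\sum_{i\le k}\beta_ih_i,\qquad\beta_i=c_{k+1,i}+O(k/\mu)>0.
$$

Each $M(\xi_j+g_i)-h_i$ is a multiple of $\nu$ with coefficient $O(1)$. Hence

$$
a-g_{k+1}=\big(\gamma+O(k)\big)\nu+\sum_{i\le k}\beta_iM(\xi_j+g_i)\in\mathcal N_{k+1}.
$$

Moreover, $g_{k+1}$ is orthogonal to $\nu,h_1,\dots,h_k$, and hence to $\mathcal N_{k+1}$. Thus $f_{k+1}=g_{k+1}$, and the claim follows.

Next we estimate $g_l$. Let $0<\varepsilon<m$. By (2.1), there is a monic polynomial $R$, of some degree $d\geq1$, with $|R|\le\varepsilon^d$ on $\sigma(M)$. Replacing each zero by its nearest point in $[m,2]$, we may assume that all zeros lie there. Then $|R(-1/\mu)|\ge m^d$.

An interval $(s-r,s+r)$ disjoint from $\sigma(M)$ contains at most one point of $\sigma(\widetilde M)$. Otherwise its spectral subspace for $\widetilde M$ would have dimension at least two, and would contain $u\ne0$ with $Mu\in V$. This would give

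$$
r\|u\|\le\|(M-s)u\|=\|(\widetilde M-s)u\|<r\|u\|.
$$

The set $\{s\in\mathbb R:|R(s)|>\varepsilon^d\}$ has at most $2d+1$ components, so it contains at most $2d+1$ points $s_i$ of $\sigma(\widetilde M)\subset[m,2]$. For $h\in\mathbb N$, the polynomial

$$
\Big(\frac{R(s)}{R(-1/\mu)}\Big)^h\prod_i\frac{s_i-s}{s_i+1/\mu}
$$

equals $1$ at $s=-1/\mu$. The minimality of $g_l$ and the spectral theorem give

$$
\|g_{hd+2d+2}\|\le(2/m)^{2d+1}(\varepsilon/m)^{hd}\|f_1\|.
$$

Here $d$ is independent of $j$. By the claim and the stopping rule,

$$
\limsup_{j\to\infty}\frac{k_j}j\le\frac{-\log(1-\tau)}{\log(m/\varepsilon)}.
$$

Letting $\varepsilon\to0$ completes the proof. $\square$

**Remark 3.4.** The dependence on $\rho_n$ in (3.2) is also sharp. Let $T$ be $q$ times the unilateral shift on $\ell^2$, with $q\le1/2$, and let $x_1$ be the first unit vector. Then

$$
\rho_n=\Big(\sum_{k=0}^nq^{-2k}\Big)^{-1/2}\in[q^n/2,q^n].
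$$

For large $n$ and all $q\in[e^{-n},1/2]$, (3.1) and (3.9) show that the supremum of $\log(1/\|x_{n+1}\|)$ over the parameters in (1.1) is within absolute constant factors of $\sqrt{\log(1/\rho_n)}$.

**Remark 3.5.** Every hybrid sequence satisfies $\|x_n-p\|\le\|x_1-p\|$, because $p\in E_n$. Hence intersecting the sets $E_n$ with a closed ball centered at $p$ and containing $x_1$ does not change the iterates. The results therefore also hold when $C$ is such a ball.

**Remark 3.6.** The parameters in Theorem 3.2 depend on $T$ and $x_1$ through the points $\xi_j$. They establish sharpness and are not proposed as a practical rule. They may come arbitrarily close to $1$, as [6] permits. We do not know whether the same rate can always be attained with $\sup_n\alpha_n<1$.

## 4 Application

We now return to (1.4). The first result shows that no choice of weights restores (1.5), even for a single ratio $a<1$.

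**Theorem 4.1.** *Let $C$ be the closed unit ball of $H=L^2[0,1]$, and let $(Lx)(t)=tx(t)/2$. Fix $r,s>0$ and $N\in\mathbb N$. In (1.4), take $r_n=r$, $s_n=s$, $A=B=0$, $T_1=\dots=T_N=L$, and*

$$
\Phi_i(w,u,v)=\langle w,v-u\rangle,\quad\varphi_i=0,\quad
D_1(x)=\Big\{\frac{x-Lx}r\Big\},\quad D_2(x)=\Big\{\frac{x-Lx}s\Big\}.
$$

*Both equilibrium problems satisfy (1.3) with positive constants, and $0$ is the unique common solution. For every $x_1\in C\setminus\{0\}$ there is $c>0$ such that*

$$
\|x_{n+1}-x_n\|\ge\tfrac14\|x_n\|\ge\tfrac14e^{-c\sqrt n}\|x_1\|,\qquad n\ge1,
$$

*for all $\alpha_n,\delta_n\in[0,1]$ and all weights of the $S$-mappings $S_n$.*

*Proof.* From (1.2), $J_r^1x=J_s^2x=P_CLx=Lx$. So $0$ is the only solution of either equilibrium problem, and it solves the remaining problems as well. With $h=x-x'$, the left side of (1.3) for the first problem is

$$
-\tfrac1r\langle h-Lh,Lh\rangle\le-\tfrac1r\|Lh\|^2.
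$$

The same holds for the second problem with $s$ in place of $r$.

We have $z_n=Lx_n$. By Definition 2.1, $y_n\in\operatorname{conv}\{Lx_n,\dots,L^{N+1}x_n\}$. By Remark 3.5, $\{x_n\}$ is a hybrid sequence of order $N+1$ for $L$. The spectral measure of $x_1$ is nonzero and absolutely continuous, so Lemma 2.4(a) and Theorem 3.3(a) give the second inequality. Finally, $x_{n+1}\in\Omega_n$ and $\|y_n\|\le\|x_n\|/2$ imply

$$
\|x_{n+1}-x_n\|\ge\tfrac12\|x_n-y_n\|\ge\tfrac14\|x_n\|.\qquad\square
$$

These data also have the continuity, convexity and Lipschitz properties required in [6, Theorem 3.1]. On the same problem, repeating the auxiliary step alone gives error at most $2^{-n}$ after $n$ steps.

The last result shows that (1.5) fails for small $a$ on *every* problem satisfying (1.3), unless the scheme starts at the solution. It also explains the constant step sizes in Theorem 4.1: condition (1.3) allows them to vary only when one auxiliary step already returns the solution.

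**Theorem 4.2.** *In (1.4), let $\alpha_n,\delta_n\in[0,1]$, $\inf_nr_n>0$ and $\inf_ns_n>0$. Suppose that both equilibrium problems satisfy (1.3) with positive constants. Suppose also that they have a common solution $p$, and that $P_C(I-\lambda A)$, $P_C(I-\eta B)$ and all $S_n$ are nonexpansive and fix $p$.*

*(a) We have $x_n\to p$, and there is $\gamma>0$ with $\|x_{n+1}-x_n\|\ge\gamma^n\|x_1-p\|$ for all $n$.*

*(b) If $\{r_n\}$ is not constant, then $J^1_{r_n}x=p$ for all $x\in C$ and all $n$. The same holds for $\{s_n\}$ and $J^2$. If neither sequence is constant, then $x_n=p+2^{1-n}(x_1-p)$.*

*Proof.* Consider either problem, and let $u=J_rx$ and $u'=J_{r'}x'$. Adding the two inequalities (1.2) and using (1.3), we get

$$
\Big\langle\frac{x-u}r-\frac{x'-u'}{r'},\,u-u'\Big\rangle\ge\lambda_0\|u-u'\|^2.\tag{4.1}
$$

With $r=r'$, this shows that $J_rx$ does not depend on the selection, and that

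$$
\|J_rx-p\|\le\frac{\|x-p\|}{1+r\lambda_0}.\tag{4.2}
$$

(a) Put $e_n=\|x_n-p\|$. By (4.2), there is $q<1$ with $\|y_n-p\|\le qe_n$ for all $n$. Thus $p\in C_n$. With $\gamma=(1-q)/2$,

$$
\|x_{n+1}-x_n\|\ge\tfrac12\|x_n-y_n\|\ge\gamma e_n.\tag{4.3}
$$

The projection inequality gives $\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2$. Since $\|x_n-x_1\|\le e_1$, the steps tend to zero, and (4.3) yields $x_n\to p$.

If $x_{n+1}\ne x_1$, then $\|x_k-x_{n+1}\|=\|y_k-x_{n+1}\|$ for some $k\le n$. Otherwise $x_{n+1}$ could be moved toward $x_1$ inside $C_{n+1}$. For this $k$ we have $e_k-e_{n+1}\le qe_k+e_{n+1}$, that is, $e_{n+1}\ge\gamma e_k$. Induction gives $e_n\ge\gamma^{n-1}e_1$, and (4.3) completes (a).

(b) Take $x=x'$ and $w=w'$ in (1.3). The left side vanishes, so all the mappings $J_{r_n}$ coincide with one mapping $J$. Let $r<r'$ be two step sizes and put $\theta=r/r'$. For $x\in C$, put

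$$
u=Jx,\qquad\tilde x=u+\theta(x-u)\in C,\qquad\tilde u=J\tilde x.
$$

Applying (4.1) to $(\tilde x,r)$ and $(x,r')$ gives $-\|\tilde u-u\|^2/r\ge\lambda_0\|\tilde u-u\|^2$, so $\tilde u=u$. By repetition, $J(u+\theta^k(x-u))=u$ for every $k$. Letting $k\to\infty$ in (4.2) gives $\|u-p\|\le\|u-p\|/(1+r\lambda_0)$. Hence $u=p$.

If neither step sequence is constant, then $y_n=p$ for all $n$. By induction, the iterates lie on the segment from $x_1$ to $p$, all bounding hyperplanes are perpendicular to it, and $x_{n+1}=(x_n+p)/2$. $\square$

Thus, when the constants in (1.3) are positive and a common solution exists, the convergence asserted in [6] is correct and does not need (1.5). By Theorem 4.1, it cannot in general be strengthened to geometric convergence.
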